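# How Many Endpoint Pairs Can Edit Ordering Preserve in Graph Flow Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph flow model that sees only the current graph and time can forget which target belongs to its source. Li, Zhu and Song (2026) showed that reordering the required edits prevents this exactly when routes to different targets can be made disjoint. We determine how large a coupling can be before such routes may cease to exist. The answer is one bit per edit. Any $2^{(1-o(1))K}$ pairs at edit distance at least $K$, with endpoints pairwise differing in at least three edges, admit disjoint shortest routes. This holds for any number of potential edges and under any edge capacity, and the routes can be found in randomized polynomial time. The general statement is a Kraft inequality, which also covers unequal edit lengths, other graph constraints, and stochastic pairings of bounded multiplicity. Conversely, there are $2^{(1+o(1))K}$ well-separated pairs for which every edit schedule has paired error tending to one. The separation of three edges is optimal, and uniformly random ordering can fail at every positive rate.

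## 1 Introduction

Discrete flow matching builds a Markov generator by averaging conditional paths between paired samples (Gat et al., 2024; Qin et al., 2025). The average has the correct marginals, but it need not send each source to its own target. The usual remedy is to give the model the source as an extra input (De Bortoli et al., 2023). For graph editing, Li et al. (2026) proposed changing only the order of the edits. They proved that the Markov projection recovers a deterministic pairing exactly when routes to different targets are disjoint. Their exact route-selection program can have exponential size, and their local search can stop short of a solution. Their analysis leaves open whether suitable orders exist for large collections of pairs.

The underlying problem is to join prescribed pairs in a hypercube by vertex-disjoint shortest paths. It is NP-complete already for pairs at distance at most three (Gonzalez and Serena, 2001), and algorithms are known under additional conditions on the pairs (Gonzalez and Serena, 2004). For arbitrarily placed endpoints the guarantee is only linear in the dimension, even when detours are allowed: the $n$-cube is $\lfloor(n+1)/2\rfloor$-linked for $n\ne3$ (Bui et al., 2020). The theorem of Lehman and Ron (2001) and its extension by Chakrabarty and Seshadhri (2024) give exponentially many disjoint paths, but they may change the pairing. We therefore ask: *how much information about a pairing can the order of its edits always carry?*

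We show that it carries one bit per edit. To see why, select a random fraction $\theta$ of all potential edges, and let each of $m$ pairs perform a random subset of its $K$ edits among them. On average this erases at most $\theta\log_2m$ bits about the source, while spreading each pair over about $2^{\theta K}$ graphs. When $\log_2m<K$, the spreading outweighs the loss. We make this comparison hold for every pair along its whole route, and then remove all collisions by a local-lemma argument. An expander construction shows that the constant cannot be improved.

Several ingredients are borrowed. Routing through a random intermediate point is due to Valiant (1982). Our entropy lemma combines Shearer's inequality (Chung et al., 1986) with the backward-martingale proof of the ballot theorem. We use adjacent swaps as in Li et al. (2026), and the local lemma of Moser and Tardos (2010). The obstruction uses Hamming-code syndromes together with a fact studied in automata networks: exchanging values one site at a time requires memory (Bridoux, 2018).

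**Contributions.**

- We prove that a Kraft inequality on the edit lengths guarantees exact coupling recovery, and we give a polynomial-time scheduler (Theorem 2.2).
- We prove a matching strong converse. At budgets close to the edit length it applies to every graph-only policy, however it is trained (Theorem 2.6).
- We show that the separation hypothesis is optimal, and that uniformly random ordering fails on couplings that scheduling recovers exactly (Section 2.4).

## 2 Method

### 2.1 Paired editing, separation and width

We use the model of Li et al. (2026). A graph is a subset of a set $E_*$ of $n$ labelled edges, and $d(x,z)=|x\triangle z|$. The legal graphs form a family $\mathcal X$. The edge-capacity family is $\mathcal X_C=\{x:|x|\le C\}$, so $C=n$ means no constraint. We write $[k]=\{1,\dots,k\}$.

A coupling $\pi=\sum_{i=1}^mp_i\delta_{(s_i,y_i)}$ is supported on $m$ distinct pairs of legal graphs. Put $D_i=s_i\setminus y_i$, $I_i=y_i\setminus s_i$ and $K_i=|D_i|+|I_i|$. A *route* for pair $i$ performs these $K_i$ edits in some order. It is legal if all its states are legal.

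Time is scaled so that the common Poisson clock has rate one on $[0,B]$. The *teacher* draws $(S,Y)\sim\pi$ and advances one step along that pair's route at each clock event, stopping at $Y$. A *graph-only policy* starts at $S$ and makes at most one legal edit per event, with a law depending only on the current graph and time. The *Markov projection* is the policy that uses the teacher's conditional action law $q_t(\cdot\mid x)$. It does nothing at graphs the teacher never visits. Define

$$
D_{\rm pair}=\|\mathcal L(S,X_B)-\pi\|_{\rm TV},\qquad
\varepsilon_B=\sum_ip_i\,\mathbb P\{\mathrm{Pois}(B)<K_i\}.
$$

When the sources are distinct, every policy has $D_{\rm pair}=\mathbb P(X_B\ne Y)\ge\varepsilon_B$. We use three results of Li et al.

- **(F1)** The projection has the teacher's one-time marginals. Their forward-equation proof applies unchanged when the teacher draws its route at random.
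- **(F2)** For distinct sources and fixed routes, $D^{\rm proj}_{\rm pair}=\varepsilon_B$ if and only if routes to different targets are disjoint (their Theorem 2.1).
- **(F3)** In the same setting, $D^{\rm proj}_{\rm pair}\le\varepsilon_B+\int_0^B\mathbb E\|q_t^Y-q_t\|_{\rm TV}\,dt$. Here $q_t^Y$ also conditions on the target, and both laws are evaluated at the teacher's state (their Theorem 2.4).

**Separation.** Call $\pi$ *separated* if no source is a target, any two different endpoints are at distance at least three, and each endpoint of pair $i$ belongs to at most $\sqrt{K_i}$ pairs. The basic case is that of $2m$ endpoints at pairwise distance at least three.

**Width.** Call $A\subseteq[K]$ *$w$-narrow* if $b-a<w$ for all $b\in A$ and $a\in[K]\setminus A$. A pair at distance $K$ has *width* $w\le K$ if its edits can be numbered $1,\dots,K$ so that performing any $w$-narrow set of them gives a legal graph. Width $1$ says that some route is legal, and width $K$ says that all routes are. Width $w$ implies every smaller width. Reversing the numbering shows that the notion is symmetric in source and target.

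**Proposition 2.1 (Widths under standard constraints).** *If $\mathcal X$ consists of the independent sets of a matroid, such as $\mathcal X_C$ or the forests, then pair $i$ has width $\max\{|D_i|,|I_i|\}$. If $\mathcal X$ is defined by upper bounds on degrees, it has width $\lfloor\max\{|D_i|,|I_i|\}/2\rfloor$.*

*Proof.* These families are downward closed and $q$-extendible (Mestre, 2006), with $q=1$ and $q=2$ respectively. That is, if $x\subseteq x'\in\mathcal X$ and $x\cup\{e\}\in\mathcal X$, then $e$ can be added to $x'$ after removing at most $q$ edges of $x'\setminus x$.

Drop the index $i$, assume $|D|\ge|I|$, and put $w=\lfloor|D|/q\rfloor$. List the insertions as $b_1,b_2,\dots$. Apply extendibility successively with $x=(s\cap y)\cup\{b_1,\dots,b_{j-1}\}$ and $e=b_j$. This gives an order $a_1,a_2,\dots$ of the deletions for which every graph

$$
x_j=(s\cup\{b_1,\dots,b_j\})\setminus\{a_1,\dots,a_{\min(qj,|D|)}\}
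$$

is legal. Number the deletions first and the insertions afterwards. A set of edits with no insertion gives a subgraph of $s$. A $w$-narrow set whose last insertion is $b_j$ contains the first $|D|+j-w$ edits. This number is at least $|D|$ if $j\ge w$, and at least $qj$ otherwise. The resulting graph is therefore a subgraph of $x_j$. ∎

### 2.2 Recovery below one bit per edit

**Theorem 2.2 (A Kraft inequality for exact recovery).** *For every $\kappa\in(0,\frac12]$ there is $w_0$ with the following property. Let $\pi$ be separated, and let $w_i\ge w_0$ be integers such that*

$$
\sum_{i=1}^m2^{-(1-\kappa)w_i}\le1. \tag{1}
$$

*Assume one of the following.*

- *(A) $\mathcal X=\mathcal X_C$ for some $C$, and $w_i=K_i$ for all $i$.*
- *(B) $\mathcal X$ is arbitrary, and each pair $i$ has width $w_i\ge\kappa K_i$.*

*Then there are legal routes whose interiors are pairwise disjoint and contain no endpoint. For every budget $B$, their Markov projection has the teacher's path law, and $D^{\rm proj}_{\rm pair}=\varepsilon_B$.*

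*For fixed $\kappa$, the routes can be found in expected time polynomial in $m$ and $n$. In case (B) the algorithm is given the numberings and a legality oracle.*

Suppose that all $K_i\ge K$ and that $K$ is large. Under any edge capacity, the theorem handles $2^{(1-\kappa)K}$ pairs. By Proposition 2.1, it handles $2^{(1/2-\kappa)K}$ pairs under any matroid constraint and $2^{(1/4-\kappa)K}$ pairs under any degree bounds. None of these numbers depends on $n$.

*Proof.* Propositions 2.4 and 2.5 below give the routes, since (1) implies $\sum_i2^{-K_i}\le1$. Appendix B.2 gives the running time.

It remains to identify the projection. The teacher is at a source $s$ only if $S=s$ and no event has occurred. So at $s$ the projection enters route $i$ with probability proportional to $p_i$, among the pairs with $s_i=s$. Each interior state has a unique action, and targets are absorbing. The two path laws therefore agree. Their terminal law gives $(s_i,y_i)$ mass $p_i\mathbb P\{\mathrm{Pois}(B)\ge K_i\}$ and puts the remaining mass outside the support of $\pi$. Hence $D^{\rm proj}_{\rm pair}=\varepsilon_B$. ∎

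When (1) fails, the excess error is controlled by the pairs whose information content is too large for their edit length.

**Corollary 2.3 (Population form).** *Let $\mathcal X=\mathcal X_C$, and let $\pi$ be separated, with distinct sources and all $K_i\ge w_0$. Some legal schedule satisfies*

$$
D^{\rm proj}_{\rm pair}\le\varepsilon_B+2B\sum_{i:\ \log_2(1/p_i)>(1-\kappa)K_i}p_i .
$$

*Proof.* Call the pairs in the sum exceptional. The others have $2^{-(1-\kappa)K_i}\le p_i$, so Theorem 2.2 routes them. Route the exceptional pairs by deleting first.

Fix a state and a time, and let $\nu_y$ be the posterior probability of target $y$. Then

$$
\sum_y\nu_y\|q_t^y-q_t\|_{\rm TV}\le\sum_y\nu_y(1-\nu_y)\le2\bigl(1-\max_y\nu_y\bigr).
$$

All non-exceptional routes through the state have the same target. So $1-\max_y\nu_y$ is at most the posterior probability of an exceptional pair. Average over the state and apply (F3). ∎

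### 2.3 Randomized edit scheduling

The *depth* of a graph $x$ for pair $i$ is $\rho_i(x)=\min\{d(x,s_i),d(x,y_i)\}$. A *route law* $\mu_i$ is a distribution on legal routes for pair $i$ whose interiors contain no endpoint of any pair. Write $\mu_i(x)$ for the probability that $x$ is an interior state, and put $\lambda_i=1+\lceil\log_2K_i\rceil$. We seek route laws satisfying

$$
\sum_i\lambda_i\,2^{\eta\rho_i(x)}\mu_i(x)\le\delta\qquad\text{for every graph }x. \tag{2}
$$

**Proposition 2.4 (Small weighted load).** *Under the hypotheses of Theorem 2.2, there are route laws satisfying (2), where $\eta>0$ depends only on $\kappa$ and $\delta=O_\kappa(\log w_0/\sqrt{w_0})$.*

**Proposition 2.5 (Exact rounding).** *For every $\eta>0$ there is $\delta>0$ with the following property. If all $K_i\ge3$, $\sum_i2^{-K_i}\le1$, and (2) holds, then one can choose a route from the support of each $\mu_i$ so that the interiors are pairwise disjoint.*

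These are proved in Appendices A and B. The rounding gives priority to the deeper route at a collision. A route $Q$ of pair $l$ *blocks* a route $P$ of pair $i\ne l$ if they share an interior state $x$ with $\rho_l(x)\ge\rho_i(x)$. The exponential weight in (2) makes the chance of being blocked small, however long $P$ is.

> **Algorithm 1: Scheduling below one bit per edit**
>
> 1. Construct the route laws $\mu_i$ of Appendix A.
> 2. Draw $\lambda_i$ independent candidate routes from each $\mu_i$.
> 3. While all candidates of some pair are blocked, redraw them together with an inclusion-minimal set of candidates that blocks them all.
> 4. Return one unblocked candidate for each pair.

### 2.4 Unrecoverable pairings above one bit per edit

The capacity obstruction of Li et al. comes from a constraint that leaves each pair a single legal order. In the next theorem every order is legal and the endpoints are far apart.

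**Theorem 2.6 (Strong converse).** *For every $\kappa\in(0,\frac12]$ there is $c>0$ such that the following couplings exist for all large $K$. In both, every graph is legal, $n\le(1+\kappa)K$, the pairs are equiprobable and at distance $K$, and the $2m$ endpoints are pairwise more than $cK$ apart.*

- *(a) A coupling with $m\le2^{(1+\kappa)K}$ on which the projection of every choice of routes, fixed or random, has $D_{\rm pair}\ge1-2^{-cK}$ at every budget. If $B\le(1+c)K$, the same bound holds for every graph-only policy.*
- *(b) A coupling with $m\le2^{\kappa K}$ on which the projection has $D_{\rm pair}\ge1-2^{-cK}$ at every budget when the teacher draws its edit order uniformly at random.*

At $B=(1+c)K$ the clock floor $\varepsilon_B$ is exponentially small, so the error in (a) is not caused by the clock. Uniform order is what independent, identically distributed switching times produce. Theorem 2.2 recovers the coupling in (b) exactly.

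*Proof.* **A bound for small cuts.** Consider $m$ equiprobable pairs with distinct endpoints, and any graph-only policy. Put $h_t(x,y)=\mathbb P(X_B=y\mid X_t=x)$. Let $Z$ be a set of graphs and let $t_0\le B$. Summing over clock events and using the Markov property gives

$$
\mathbb P\bigl(X_B=Y,\ \text{some event by time }t_0\text{ ends in }Z\bigr)
\le\frac1m\int_0^{t_0}\sum_i\max_{x\in Z}h_t(x,y_i)\,dt
\le\frac{t_0|Z|}{m}. \tag{3}
$$

The last step uses $\sum_ih_t(x,y_i)\le1$.

**An involution with few midpoints.** Let $r=2\lfloor\kappa K/2^{25}\rfloor$. For fixed $\Delta$, almost every large $\Delta$-regular graph has edge expansion at least $\Delta/2-\sqrt{\Delta\ln2}$ (Bollobás, 1988). So there is a $24$-regular graph $\Gamma$ on $[r]$ in which every bisection cuts at least $3r$ edges.

Let $N(a)$ be the neighbourhood of $a$ in $\Gamma$. Introduce one editable edge $(a,z)$ for each $a\in[r]$ and $z\in\mathbb F_2^{N(a)}$. These form a set $E_0$ of size $n_0=2^{24}r\le\kappa K$. For $x\subseteq E_0$, define

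$$
(\sigma_{ab}(x))_{b\in N(a)}=\sum_{z:(a,z)\in x}z,\qquad
z_a(x)=(\sigma_{ab}(x)+\sigma_{ba}(x))_{b\in N(a)},
$$

$$
\phi(x)=x\,\triangle\,\{(a,z_a(x)):a\in[r]\}.
$$

Toggling $(a,z_a(x))$ replaces each bit $\sigma_{ab}$ by the original value of $\sigma_{ba}$. Thus $\phi$ exchanges the two bits on each edge of $\Gamma$. It preserves every $z_a$, and so it is an involution.

Suppose that exactly the toggles indexed by $J\subseteq[r]$ have been made, with $|J|=r/2$. Then $\sigma_{ab}=\sigma_{ba}$ on every edge between $J$ and its complement. Let $Z_0$ be the set of all subsets of $E_0$ with this property for some $J$ of size $r/2$. For uniformly random $x$ the bits $\sigma_{ab}$ are independent and uniform. Hence

$$
|Z_0|\le2^r\,2^{-3r}\,2^{n_0}=2^{n_0-2r}.
$$

Let $\mathcal S$ be the set of $x$ for which all $r$ toggles are insertions. For fixed $a$, toggling all the edges $(a,z)$ preserves every $\sigma$, because the vectors of $\mathbb F_2^{24}$ sum to zero. It also changes whether $(a,z_a(x))$ is present. Therefore $|\mathcal S|=2^{n_0-r}$. The sets $\mathcal S$ and $\phi(\mathcal S)$ are disjoint.

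**The coupling in (a).** Add a set $F$ of $K-r$ further edges, so that $n=n_0+K-r$. The $2^{n-r}$ pairs

$$
\bigl(x\cup U,\ \phi(x)\cup(F\setminus U)\bigr),\qquad x\in\mathcal S,\ U\subseteq F,
$$

are at distance $K$ and have distinct endpoints. Let $\ell=\lceil c_0K\rceil$, with $c_0>0$ so small that $V=\sum_{j\le\ell}\binom nj\le2^{r/4}$. Greedy selection retains $m\ge2^{n-r}/(2V)$ pairs whose endpoints are pairwise more than $\ell$ apart. Put $Z=\{x:x\cap E_0\in Z_0\}$, and let $Z^+$ be its $\ell$-neighbourhood. Then

$$
|Z^+|/m\le2V^22^{-r}\le2^{1-r/2}. \tag{4}
$$

**Projections.** No teacher deletes an edge of $E_0$, so no projection does. A projected trajectory from $s_i$ to $y_i$ must therefore insert exactly the $r$ prescribed edges of $E_0$, and one of these insertions ends in $Z$. By (F1), the projection and the teacher make the same expected number of edits after time $3K$. That number is at most $K\,\mathbb P\{\mathrm{Pois}(3K)<K\}$. Apply (3) with $t_0=\min\{B,3K\}$, and then (4), to get

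$$
\mathbb P(X_B=Y)\le3K\,2^{1-r/2}+K\,\mathbb P\{\mathrm{Pois}(3K)<K\}=2^{-\Omega(K)}.
$$

**Arbitrary policies.** A walk from $s_i$ to $y_i$ with at most $K+2\ell$ steps never differs from $s_i$ in more than $\ell$ edges outside $s_i\triangle y_i$. When it first contains $r/2$ of the prescribed insertions in $E_0$, it lies in $Z^+$. So for $B\le(1+c_0)K$,

$$
\mathbb P(X_B=Y)\le B\,2^{1-r/2}+\mathbb P\{\mathrm{Pois}(B)>K+2\ell\}=2^{-\Omega(K)}.
$$

**The coupling in (b).** Apply the same greedy selection to the pairs $(x,\phi(x)\cup F)$ with $x\in\mathcal S$. This gives $2^{n_0-r}/(2V)\le m\le2^{\kappa K}$.

The targets and the uniform-order projection are invariant under permutations of $F$. So $h_t(x,y_i)$ depends on $x$ only through $x\cap E_0$ and $|x\cap F|$. We may therefore replace $|Z|$ in (3) by $(K+1)|Z_0|\le2(K+1)V2^{-r}m$. The argument for projections again gives success probability $2^{-\Omega(K)}$. Taking $c$ small enough proves both parts. ∎

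Theorems 2.2 and 2.6 together determine the threshold.

**Corollary 2.7 (One bit per edit).** *Let $M(K)$ be the largest number such that every family of at most $M(K)$ pairs at distance $K$, in a hypercube of any dimension and with all endpoints pairwise at distance at least three, can be joined by vertex-disjoint shortest paths. Then*

$$
M(K)=2^{(1+o(1))K}.
$$

**Separation two is insufficient.** Take the pair $(\varnothing,[K])$ with $K\ge4$. For each two-element set $T\subseteq[K]$, add the pair $(T,T\cup F)$, where $F$ is a fixed set of $K$ further edges. The endpoints are pairwise at distance at least two. Every route for the first pair passes through another source. By (F2), recovery fails with only $\binom K2+1$ pairs.

**A consequence for permutation routing.** Lubiw (1990) found a permutation of the hypercube that cannot be routed along arc-disjoint shortest paths. For the permutation $\phi$, all $2^{n_0}$ paths of any shortest-path routing meet $Z_0$. Some vertex therefore carries at least $2^{2r}=2^{\Omega(n_0)}$ of them.

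## 3 Conclusion

For separated couplings under an edge capacity, the worst-case amount of information that edit ordering can preserve is one bit per edit. Below this rate, a polynomial-time scheduler recovers the coupling exactly. Above it, every schedule can fail on almost all of the probability mass.

The results are asymptotic, and we have not optimized $w_0$. They concern labelled graphs and do not address how well a network learns the scheduled policy. We do not claim that the rates $\frac12$ for matroids and $\frac14$ for degree bounds are sharp. Endpoints shared by arbitrarily many pairs also remain open.

## References

- Bollobás, B. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.
- Bridoux, F. Sequentialization and procedural complexity in automata networks. arXiv:1803.00438, 2018.
- Bui, H. T., Pineda-Villavicencio, G., and Ugon, J. The linkedness of cubical polytopes: The cube. arXiv:2009.07072, 2020.
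- Chakrabarty, D. and Seshadhri, C. Directed hypercube routing, a generalized Lehman–Ron theorem, and monotonicity testing. arXiv:2409.02206, 2024.
- Chung, F. R. K., Graham, R. L., Frankl, P., and Shearer, J. B. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A* 43, 1986.
- De Bortoli, V., Liu, G.-H., Chen, T., Theodorou, E. A., and Nie, W. Augmented bridge matching. arXiv:2311.06978, 2023.
- Gat, I., et al. Discrete flow matching. *NeurIPS*, 2024.
- Gonzalez, T. F. and Serena, D. n-Cube network: Time complexity of node disjoint paths for k-pairs of vertices. UCSB Technical Report 2001-16, 2001.
- Gonzalez, T. F. and Serena, D. n-Cube network: Node disjoint shortest paths for maximal distance pairs of vertices. *Parallel Computing* 30, 2004.
- Lehman, E. and Ron, D. On disjoint chains of subsets. *J. Combin. Theory A* 94, 2001.
- Li, Z., Zhu, Y., and Song, Z. When can edit ordering preserve endpoint couplings in graph flow matching? arXiv:2610.38486, 2026.
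- Lubiw, A. Counterexample to a conjecture of Szymanski on hypercube routing. *Inform. Process. Lett.* 35, 1990.
- Mestre, J. Greedy in approximation algorithms. *ESA*, 2006.
- Moser, R. A. and Tardos, G. A constructive proof of the general Lovász local lemma. *J. ACM* 57, 2010.
- Qin, Y., Madeira, M., Thanou, D., and Frossard, P. DeFoG: Discrete flow matching for graph generation. *ICML*, 2025.
- Valiant, L. G. A scheme for fast parallel communication. *SIAM J. Comput.* 11, 1982.

## Appendix A. Route Laws of Small Weighted Load

This appendix proves Proposition 2.4.

### A.1 A Maximal Form of Shearer's Inequality

Give each edge of $E_*$ an independent uniform label in $[k]$, and call the labelling $\omega$. Let $R_j$ be the set of edges with label at most $j$.

**Lemma A.1.** *Let $X$ be uniform on a nonempty family $\mathcal P$ of graphs and independent of $\omega$. Put $L_j=|\{z\in\mathcal P:z\triangle X\subseteq R_j\}|$. For every $\gamma>0$,*

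$$
\mathbb P\bigl(L_j>2^{\gamma j}\text{ for some }j\in[k]\bigr)\le\frac{\log_2|\mathcal P|}{\gamma k}.
$$

*Proof.* Let $\mathcal F_j$ be generated by $R_j,\dots,R_k$ and $X\setminus R_j$. These $\sigma$-fields grow as $j$ decreases. Given $\mathcal F_j$, the graph $X$ is uniform on $L_j$ possibilities, which are distinguished by $X\cap R_j$. The set $T=R_j\setminus R_{j-1}$ is conditionally independent of $X$ and contains each edge of $R_j$ with probability $1/j$.

Shearer's inequality says that a random set containing each coordinate with probability $1/j$ captures, on average, at least a $1/j$ fraction of the entropy. With entropies in bits and conditional on $\mathcal F_j$, it gives

$$
\mathbb E[\log_2L_{j-1}\mid\mathcal F_j]=\log_2L_j-\mathbb E_TH(X\cap T)\le\frac{j-1}{j}\log_2L_j .
$$

Thus $j^{-1}\log_2L_j$, for $j=k,k-1,\dots,1$, is a nonnegative supermartingale. It starts at $k^{-1}\log_2|\mathcal P|$. The maximal inequality for nonnegative supermartingales gives the claim. ∎

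Lemma A.1 concerns an average member of $\mathcal P$. Ranking the members yields a guarantee for each of them. Fix $\alpha\in(0,\frac13)$. Given a ranking $z_1,z_2,\dots$ of $\mathcal P$, call $\omega$ *good for $z_t$* if

$$
|\{t'\le t:z_{t'}\triangle z_t\subseteq R_j\}|\le2^{(1-2\alpha)j}\qquad\text{for all }j\in[k].
$$

**Lemma A.2.** *If $|\mathcal P|\le2^{(1-3\alpha)k}$, there is a ranking under which, for each $z\in\mathcal P$, the labelling is good for $z$ with probability at least $\alpha/2$. Under any ranking, for every $\omega$, $j$ and $x$,*

$$
|\{z\in\mathcal P:\omega\text{ is good for }z,\ z\triangle x\subseteq R_j\}|\le2^{(1-2\alpha)j}. \tag{5}
$$

*Proof.* Apply Lemma A.1 with $\gamma=1-2\alpha$. Some member, if ranked last, has good labellings with probability at least $1-\frac{1-3\alpha}{1-2\alpha}\ge\alpha$. Rank last any member for which this probability is at least $\alpha/2$. Remove it and repeat.

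For (5), all the graphs counted agree outside $R_j$. Apply the definition of goodness to the one ranked last among them. ∎

### A.2 Construction of the Random Routes

**Two types of pairs.** In case (A), a pair with $\min\{|D_i|,|I_i|\}<\kappa K_i/2$ has width at least $(1-\kappa/2)K_i$, by Proposition 2.1. Replace its $w_i$ by that width. Inequality (1) then holds with $\kappa/2$ in place of $\kappa$. After halving $\kappa$ and $w_0$, we may assume in both cases that each pair has one of two types.

- *Width type:* the pair has width $w_i\ge\kappa K_i$.
- *Capacity type:* $\mathcal X=\mathcal X_C$, $w_i=K_i$, and $\min\{|D_i|,|I_i|\}\ge\kappa K_i$.

Set $\alpha=\kappa/6$, $\tau=\alpha/4$ and $\eta=\kappa\alpha/4$. Implicit constants below depend only on $\kappa$, and $w_0$ is large.

**Classes.** Put $W_0=w_0$ and $W_{t+1}=\lceil(1+\alpha)W_t\rceil$. Class $t$ consists of the pairs with $W_t\le w_i<W_{t+1}$. Fix a class and write $W=W_t$. Its pairs have $w_i\le(1+\alpha)W$ and $W\le K_i\le2W/\kappa$. We will construct route laws with

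$$
\sum_{i\text{ in the class}}2^{\eta\rho_i(x)}\mu_i(x)=O(W^{-1/2})\qquad\text{for every }x. \tag{6}
$$

Since $\lambda_i=O(\log W)$ and the $W_t$ grow geometrically, summing (6) over the classes proves Proposition 2.4.

**Windows and ports.** Put $g=\lceil\alpha W\rceil$ and $k=W-g$. For a pair of width type, use a numbering that witnesses width $W$, and set the window length $v=k$. For a pair of capacity type, use a numbering that begins with $g$ deletions and ends with $g$ insertions, and set $v=K_i$. In both cases $k\le v\le2k$. We identify each edit with its number and with its edge.

The *ports* of a pair are the $g$ graphs obtained from its source by making one of the first $g$ edits, and the $g$ graphs obtained from its target by undoing one of the last $g$. Let $\mathcal P$ be the set of all ports in the class. By (1), the class has at most $2^{(1-5\alpha)W}$ pairs. So the number of pairs and $|\mathcal P|$ are both at most

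$$
2g\,2^{(1-5\alpha)W}\le2^{(1-3\alpha)k}. \tag{7}
$$

Rank $\mathcal P$ by Lemma A.2. By separation, a port is adjacent to only one endpoint. Each port therefore belongs to $O(\sqrt W)$ pairs of the class.

**Labels.** Fix a pair $(s,y)$ at distance $K$. Choose $e$ uniformly among its first $g$ edits, and independently choose $f$ uniformly among its last $g$. Call the other edits *free*.

Given a labelling $\omega$, let $J_j$ be the set of free edits in $[v]$ with label at most $j$, and let $J_0=\varnothing$. Call $\omega$ *regular* if, for every $j$, the number of deletions and the number of insertions in $J_j$ are each within $t_j=\tau j/8+c_1$ of their means.

These counts are binomial with mean at most $2j$. By Bernstein's inequality, each deviation has probability at most $2\exp(-t_j^2/(4j+t_j))\le2\exp(-\tau t_j/33)$. Choose $c_1=c_1(\kappa)$ so that these bounds sum to at most $\alpha/4$. The mean of $|J_j|$ lies between $j-2$ and $2j$, so regularity gives

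$$
(1-\tau)j-2c_1-2\le|J_j|\le3j+2c_1. \tag{8}
$$

Draw $\omega$ conditioned on being regular and good for the port $s\triangle\{e\}$. This event has probability at least $\alpha/4$. Independently draw $\omega'$ in the same way at the target, using the port $y\triangle\{f\}$ and the last $v$ edits.

**Coins and the raw route.** Declare $e$ *early* and $f$ *late*. Independently, declare each free deletion early with probability $\frac12+\tau$ and each free insertion early with probability $\frac12-\tau$. The remaining edits are late. The *raw route* has five phases.

1. Perform $e$.
2. Perform the free early edits in $[v]$ in increasing order of $\omega$.
3. For $j=1,\dots,K-v$, step $j$ performs edit $j$ if it is late, and then edit $j+v$ if it is early.
4. Perform the free late edits among the last $v$ in decreasing order of $\omega'$.
5. Perform $f$.

Each edit occurs exactly once. In phase 2, ties are broken by removing edges before adding them. Phase 4 obeys the same rule when read backwards from $y$. The construction is then symmetric under reversal of the route.

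**Repair.** Whenever an interior state is an endpoint of some pair, in any class, swap the two edits adjacent to it. By separation, such states are at least three steps from one another and from both ends of the route. The swaps therefore do not interfere, and they do not move $e$ or $f$. Each replacement state is at distance two from an endpoint, so it is not an endpoint.

Finally, given $e,f,\omega,\omega'$, condition the coins on the repaired route being legal. The law of the resulting route is $\mu_i$.

### A.3 Legality

**Lemma A.3.** *For all $e,f$ and all regular $\omega,\omega'$, the repaired route is legal with probability at least some $c_2=c_2(\kappa)>0$.*

*Proof.* **Width type.** At each raw state, the set $A$ of completed edits satisfies $[j]\subseteq A\subseteq[j+v]$ for some $j$. So $A$ is $v$-narrow, and the state is legal.

A repair replaces $A\cup\{a\}$ by $A\cup\{b\}$, where $b$ immediately follows $a$ in the raw route. Both $A$ and $A\cup\{a,b\}$ are $v$-narrow. Hence $A\cup\{b\}$ is $W$-narrow unless $b-a\ge W=v+g$.

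In that case $a$ is performed no later than step $a$, and $b$ no earlier than step $a+g$. Any late edit among $a+1,\dots,a+g-1$ would come between them. So all these edits are early. The probability that some $g-1$ consecutive edits are all early is at most $K(\frac12+\tau)^{g-2}\le\frac12$.

**Capacity type.** Every replacement state is adjacent to an interior raw state. It suffices to show that all interior raw states have at most $C-1$ edges.

Phase 3 is empty. Let $u$ be the graph after phase 2. Each free edge is independently absent from $u$ with probability $\frac12+\tau$. Let $u_j$ be the graph after the phase-2 edits of label at most $j$. It agrees with $u$ on $J_j$ and with $s\setminus\{e\}$ elsewhere. Define $u_j'$ symmetrically from the target. By the tie rule, it suffices that $|u_j|,|u_j'|\le C-1$ for $0\le j\le k$.

Regularity gives

$$
\mathbb E|u_j|\le|s|-1-\frac{j}{2k}(|s|-|y|)-\frac{\tau j(K-2)}{k}+t_j
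\le C-1-\tfrac78\tau j+c_1 .
$$

The second inequality uses $|s|,|y|\le C$ and $K-2\ge k$. By (8), $|u_j|$ is a constant plus a sum of at most $3j+2c_1$ independent indicators. The same statements hold for $u_j'$. Hoeffding's inequality and a union bound give a constant $j_0=j_0(\kappa)$ such that, with probability at least $\frac12$, the required bounds hold for all $j>j_0$.

Now condition on the absence from $u$ of every free edge whose label under $\omega$ or $\omega'$ is at most $j_0$. This event has probability at least $2^{-2(3j_0+2c_1)}$. It forces the bounds for $j\le j_0$, because those graphs become subgraphs of $s\setminus\{e\}$ or $y\setminus\{f\}$. The conditioning only removes edges and leaves the other coins unchanged. So the bounds for $j>j_0$ still hold with probability at least $\frac12$. ∎

By Lemma A.3, conditioning on legality multiplies probabilities by at most $1/c_2$. Also $\frac12+\tau\le2^{-(1-3\tau)}$. Hence, given $e,f,\omega,\omega'$, any specified outcome of $N$ specified free coins has probability at most

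$$
c_2^{-1}\,2^{-(1-3\tau)N}. \tag{9}
$$

### A.4 The Load Bound

Call an interior position of the route *opening* if the next raw edit belongs to phase 2. Its *stage* is the label of that edit. Call the position *closing* if the preceding raw edit belongs to phase 4. Call all other interior positions *middle*. Fix a graph $x$. We bound the contribution of each kind of position to (6).

**Opening and closing positions.** Suppose the repaired route visits $x$ at an opening position of stage $j$, having left its source through the port $z=s\triangle\{e\}$. Whether or not this position was repaired,

$$
x\triangle z\subseteq J_j\subseteq R_j .
$$

In particular, $\rho_i(x)\le3j+2c_1+1$ by (8).

The completed edits in $J_{j-1}$ are exactly the early ones, except that a repair may have postponed one of them. So $x$ leaves at most $1+|J_{j-1}|$ possible outcomes for the coins on $J_{j-1}$. Use (8), (9) and $(1-3\tau)(1-\tau)\ge1-\alpha$. Given $e,f,\omega,\omega'$, the visit then has probability $O(j\,2^{-(1-\alpha)j})$.

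Each source port is chosen with probability $1/g$. Removing the conditioning on $\omega$ costs a factor of at most $4/\alpha$. Each port belongs to $O(\sqrt W)$ pairs. Summed over the class, the probabilities of such a visit are therefore at most

$$
O\Bigl(\frac{\sqrt W}{g}\,j\,2^{-(1-\alpha)j}\Bigr)\cdot
\mathbb E_\omega\bigl|\{z\in\mathcal P:\omega\text{ is good for }z,\ z\triangle x\subseteq R_j\}\bigr|,
$$

where $\omega$ is now unconditioned. By (5), this is $O(W^{-1/2}j\,2^{-\alpha j})$. Since $3\eta<\alpha$, the opening positions contribute

$$
O(W^{-1/2})\sum_{j\ge1}j\,2^{(3\eta-\alpha)j}=O(W^{-1/2}).
$$

The closing positions contribute the same amount by symmetry.

**Middle positions.** At a raw middle state there is $j\in\{0,\dots,K-v\}$ such that the completed edits among $j+1,\dots,j+v-1$ are exactly the early ones. The state and $j$ thus determine at least $v-3$ free coins. A state of the repaired route arises from at most $K^2$ possible raw states. By (9) and $v\ge k$, a given pair visits $x$ at a middle position with probability $O(W^32^{-(1-\alpha)k})$.

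The weight of such a visit is at most $2^{\eta K/2}\le2^{\alpha W/4}\le2^{\alpha k}$. By (7), the class has at most $2^{(1-3\alpha)k}$ pairs. The middle positions therefore contribute $O(W^32^{-\alpha k})$. This proves (6), and with it Proposition 2.4. ∎

## Appendix B. Exact Rounding and Running Time

### B.1 Proof of Proposition 2.5

We use the following theorem of Moser and Tardos (2010). Let finitely many events be determined by independent variables. Suppose there are numbers $\theta(\mathcal E)\in(0,1)$ with

$$
\mathbb P(\mathcal E)\le\theta(\mathcal E)\prod_{\mathcal E'}\bigl(1-\theta(\mathcal E')\bigr),
$$

where the product is over the other events sharing a variable with $\mathcal E$. Then repeatedly resampling the variables of an occurring event reaches an assignment that avoids all the events. The expected number of resamplings is at most $\sum_{\mathcal E}\theta(\mathcal E)/(1-\theta(\mathcal E))$.

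Put $\beta=\delta\sum_{a\ge0}(4a+2)2^{-\eta a}$. Choose $\delta$ so small that $8\beta\le\frac14$ and $14\delta/\eta^2+4\delta\le\frac14$.

**Blocking probabilities.** A shortest path has at most $2a+1$ states in any ball of radius $a$. So it has at most $4a+2$ states with $\rho_i(x)=a$. For every route $Q$, of any pair, and every $i$, it follows that

$$
\sum_{x\in Q}\delta\,2^{-\eta\rho_i(x)}\le\beta .
$$

By (2), $\sum_{l:\rho_l(x)\ge\rho_i(x)}\lambda_l\mu_l(x)\le\delta\,2^{-\eta\rho_i(x)}$. Sum this along a fixed route $P$ of pair $i$. Then sum its term $l=i$ along a fixed route $Q$ of another pair. We obtain

$$
\sum_{l\ne i}\lambda_l\,\mu_l\{Q':Q'\text{ blocks }P\}\le\beta,
\qquad
\lambda_i\,\mu_i\{P':Q\text{ blocks }P'\}\le\beta. \tag{10}
$$

**Bad events.** The variables are the candidates in Algorithm 1. A *bad event for pair $i$* specifies the values of its $\lambda_i$ candidates, together with the identities and values of an inclusion-minimal set of other candidates that blocks them all. We keep only events of positive probability. Such an event $\mathcal E$ involves $|\mathcal E|\le2\lambda_i$ variables.

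If no bad event occurs, every pair has an unblocked candidate. Unblocked candidates of different pairs have disjoint interiors, because at a shared state one would block the other.

To sum the probabilities of the bad events for $i$, go through its candidates in order while keeping a list of blockers. At each step there are two possibilities.

- The candidate's value is blocked by a blocker already listed. At most $\lambda_i$ blockers are listed, so the second bound in (10) gives these values total probability at most $\beta$.
- A new blocker is listed. By the first bound in (10), the choices of the candidate's value and of the new blocker's identity and value have total weight at most $\beta$.

By minimality, every bad event for $i$ arises in this way. These events therefore have total probability at most $(2\beta)^{\lambda_i}$.

Next consider the bad events for $i$ that involve a given candidate of a pair $l\ne i$. Start the same enumeration with that candidate and one of the $\lambda_i$ candidates that it blocks. These events have total probability at most

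$$
\lambda_i\,(2\beta)^{\lambda_i-1}\sum_x\mu_i(x)\mu_l(x).
$$

**The local-lemma condition.** Set $\theta(\mathcal E)=2^{|\mathcal E|}\mathbb P(\mathcal E)$. Our choice of $\lambda_i$ gives $(8\beta)^{\lambda_i-1}\le K_i^{-2}$. So the sum of $\theta$ over the events involving a given candidate of pair $l$ is at most

$$
\frac14+4\sum_x\mu_l(x)\sum_i\frac{\lambda_i\mu_i(x)}{K_i^2}. \tag{11}
$$

Split the double sum into two parts. A route has at most two interior states of each depth. By (2), the terms with $K_i\ge\eta\rho_l(x)$ therefore contribute at most

$$
\frac{4\delta}{\eta^2}\sum_x\frac{\mu_l(x)}{\rho_l(x)^2}\le\frac{8\delta}{\eta^2}\sum_{a\ge1}\frac1{a^2}\le\frac{14\delta}{\eta^2}.
$$

For the terms with $K_i<\eta\rho_l(x)$, (2) gives $\mu_l(x)\le\delta2^{-K_i}$. Also $\sum_x\mu_i(x)\le K_i$ and $\lambda_i\le K_i$. These terms contribute at most $4\delta\sum_i2^{-K_i}\le4\delta$.

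Hence (11) is at most $\frac12$. For each variable, the product of $1-\theta$ over the events involving it is then at least $\frac12$. It follows that

$$
\theta(\mathcal E)\prod_{\mathcal E'}\bigl(1-\theta(\mathcal E')\bigr)\ge\theta(\mathcal E)\,2^{-|\mathcal E|}=\mathbb P(\mathcal E).
$$

The local lemma applies and proves Proposition 2.5. ∎

### B.2 Running Time

There are at most $2mn$ ports. At each step of the ranking in Lemma A.2, estimate each remaining port's probability of goodness to within $\alpha/4$ by sampling labellings. Rank last the port with the largest estimate. With polynomially many samples, all estimates are accurate with probability at least $\frac34$. In that case every chosen port has probability of goodness at least $\alpha/2$, as required.

The labellings and coins of Appendix A.2 are then drawn by rejection sampling. The acceptance probabilities are at least $\alpha/4$ and $c_2$, and each test takes polynomial time.

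Step 3 of Algorithm 1 is Moser–Tardos resampling, and an occurring bad event can be found by comparing the current candidates. The expected number of resamplings is at most

$$
2\sum_{\mathcal E}\theta(\mathcal E)\le2\sum_i(8\beta)^{\lambda_i}\le m .
$$

Stop each attempt after a sufficiently large polynomial number of operations, so that it succeeds with probability at least $\frac12$. Legality and disjointness of the output can be checked directly. Repeating failed attempts gives the expected polynomial running time in Theorem 2.2. ∎
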